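# Losing the path: an arrest transition for connected solutions of the symmetric binary perceptron at small κ

Claude

*Autonomous unpublished manuscript*

## Abstract

With all its multipliers equal to one, Barbier's connected ensemble is the uniform measure on chains of solutions whose consecutive configurations have overlap $m$. We ask whether a typical chain actually travels. We answer rigorously for the Gaussian symmetric binary perceptron when the threshold $\kappa$ is small, $1-m\le2\kappa^3$, and the density $\alpha$ is below the capacity at threshold $\kappa/2$. The quenched weight of chains per spin flip is governed by the larger of $e^{-\pi^2\alpha/2\kappa^2}$ and $\kappa$, which cross at
$$\alpha_*=\frac{2}{\pi^2}\,\kappa^2\log(1/\kappa).$$
For $\alpha\le(1-\varepsilon)\alpha_*$, the no-memory Ansatz becomes exact as $\kappa\to0$: it gives the weight per flip up to a factor $1+o(1)$, and the overlaps along chains of any length. For $\alpha\ge(1+\varepsilon)\alpha_*$ it fails. A typical chain then keeps an overlap close to one for at least order $\log(1/\kappa)/\log\log(1/\kappa)$ no-memory decorrelation times. For single-flip chains and $\varepsilon\alpha_*\le\alpha\le(1-\varepsilon)\alpha_*$, we also recover the predicted core distribution of margins.

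## 1 Introduction

In a rugged landscape, the most numerous minima need not be those that a local dynamics can visit. A common remedy is to reweight the minima in favor of the well-connected ones. One then has to understand what the new measure really selects.

The symmetric binary perceptron (SBP) [4] is a good test case. Almost all of its solutions are isolated [5, 6], yet at low density it contains a rare cluster of maximal diameter [7]. To describe such clusters, Barbier [1] iterated the local entropy bias of [8] and obtained the *connected ensemble*. He evaluated it with the no-memory Ansatz of [3], which makes the chain Markovian and predicts that it crosses the hypercube. He also found that this Ansatz is never a saddle point, which leaves open what the ensemble concentrates on.

In a sequel [2], he solved the annealed saddle-point problem numerically for $\kappa$ of order one, and observed a density above which correlations stop decaying. He notes there that the annealed approximation has no rigorous justification. To our knowledge, neither the quenched free energy nor the typical chain has been determined in any nontrivial regime.

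We do this at small $\kappa$. The Ansatz is asymptotically exact up to an explicit density $\alpha_*$, beyond which the measure is dominated by chains that keep undoing their own moves. The scale $\kappa^2\log(1/\kappa)$ is the one at which the multi-overlap gap was established in [9]. For single flips, our result also gives the spectral radius of the graph of solutions, with its sharp prefactor below $\alpha_*$ and up to logarithmic factors above.

Similar competitions between an extended and a localized state are known for bond percolation on the hypercube [10], for the maximal entropy random walk on diluted lattices [11], and for the quantum random energy model [12]. In those models the disorder is independent between sites or edges. Here it is strongly correlated, and the main difficulty is to control chains with arbitrary memory.

Sec. 2 defines the ensemble and states the results. Sec. 3 treats the free energy and Sec. 4 the overlaps. The longer computations are in the appendices.

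## 2 Definitions and main results

### 2.1 The model

Let $\xi$ be an $M\times N$ matrix of independent standard Gaussians, with $M=\lfloor\alpha N\rfloor$ and columns $\xi_i$. The margins of $x\in\Sigma^N=\{\pm1\}^N$ and the set of solutions are
$$w(x)=\xi x/\sqrt N,\qquad S=\{x:\|w(x)\|_\infty\le\kappa\}.$$
The set $S$ is nonempty with high probability (w.h.p.) when
$$\alpha<\alpha_{\rm SAT}(\kappa)=-\log2/\log\mathbb P(|Z|\le\kappa),\qquad Z\sim\mathcal N(0,1).$$
This is [5, Theorem 2], whose analytic hypothesis was verified in [6]. We assume $0<\alpha<\alpha_{\rm SAT}(\kappa/2)$ throughout. Note that $\alpha_{\rm SAT}(\kappa/2)/\alpha_{\rm SAT}(\kappa)\to1$ as $\kappa\to0$.

We write $d$ for the Hamming distance and set
$$L=\log(1/\kappa),\qquad \rho=e^{-\pi^2\alpha/2\kappa^2}=\kappa^{\alpha/\alpha_*}.$$
The limit $N\to\infty$ is taken at fixed $\kappa$ and $\alpha$. Inequalities are asserted for $\kappa$ small enough and then $N$ large enough. The letter $C$ denotes absolute constants, and "w.h.p." refers to $\xi$.

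### 2.2 Chains of solutions

Let $m=1-2j/N$, where $j=j(N)$ is any integer with
$$1\le j\le\kappa^3N .$$
This covers single flips, and also the order of limits of [1], where $m\to1$ after $N\to\infty$.

A *chain* of depth $k\ge1$ is a sequence $x_0,\dots,x_k$ in $S$ with $d(x_{l-1},x_l)=j$ for every $l$. When all the multipliers $y_l$ of [1] equal one, the partition function $\mathcal Z_k$ is the number of chains. Let $\mathbf P_k$ be the uniform measure on chains, and $Q_{s,s'}=x_s\cdot x_{s'}/N$.

Define a symmetric matrix on $\Sigma^N$, and the *weight per flip*, by
$$K_j(x,y)=\binom Nj^{-1}\mathbf 1\{x,y\in S,\ d(x,y)=j\},\qquad\Lambda_j=\|K_j\|^{1/j}.$$
We usually drop the index $j$. The spectral radius of the graph of solutions is $N\Lambda_1$.

Put $W_k=\binom Nj^{-k}\mathcal Z_k=\langle1,K^k1\rangle$. Let $\psi\ge0$ be a unit top eigenvector of $K$. Since $1\ge\psi/\|\psi\|_\infty$ entrywise,
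$$\Lambda^{jk}\le\|\psi\|_\infty^{-2}\Lambda^{jk}\le W_k\le2^N\Lambda^{jk}.\tag{1}$$
Thus $\Lambda$ determines the quenched free energy of long chains.

### 2.3 Two competing geometries

We begin with the intuition. If a chain keeps flipping new spins, each margin moves like a Brownian motion with variance $4/N$ per flip. Keeping all $M$ margins in $[-\kappa,\kappa]$ costs a factor $\rho$ per flip. This is the small-$\kappa$ form of the no-memory prediction of [1].

A chain can instead stay within distance about $\kappa^2N$ of a very robust solution. The constraints then cost little, but half of the flips must undo an earlier one. Each of those has probability about $\kappa^2$, so the cost is about $\kappa$ per flip. Our first result says that no other geometry does substantially better.

**Theorem 1 (free energy).** *There are absolute constants $C$ and $\kappa_0>0$ such that, for $\kappa\le\kappa_0$, $\alpha<\alpha_{\rm SAT}(\kappa/2)$ and $1\le j\le\kappa^3N$, w.h.p.*
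$$\max\Big\{\Big(1-\frac CL\Big)\rho,\ \frac{\kappa}{CL}\Big\}\le\Lambda\le\Big(1+\frac CL\Big)\rho+C\kappa L^{3/2}.$$

In particular, for $\alpha=a\alpha_*$ with $a$ fixed, $\log\Lambda/\log\kappa\to\min(a,1)$ as $N\to\infty$ and then $\kappa\to0$. The kink at $a=1$ comes with an abrupt change of geometry.

**Theorem 2 (overlaps).** *For every $\varepsilon\in(0,1)$ there are $\kappa_0,c>0$ with the following property. Let $\kappa\le\kappa_0$, $\alpha<\alpha_{\rm SAT}(\kappa/2)$ and $1\le j\le\kappa^3N$. Then w.h.p., simultaneously for all $0\le s<s'\le k$:*

*(a) If $\alpha\le(1-\varepsilon)\alpha_*$, then $W_k\ge2^Ne^{-\varepsilon N}\Lambda^{jk}$ and*
$$\mathbf P_k\big(|Q_{s,s'}-m^{s'-s}|>\varepsilon\big)\le e^{-cN}.$$

*(b) If $\alpha\ge(1+\varepsilon)\alpha_*$ and $(s'-s)(1-m)\le\varepsilon^2L/(12\log L)$, then*
$$\mathbf P_k\big(Q_{s,s'}<1-\varepsilon\big)\le e^{-N}.$$

At a fixed rescaled separation $T=(s'-s)(1-m)$, the limiting overlap therefore jumps from $e^{-T}$ to $1$ as $\alpha$ crosses $\alpha_*$.

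Finally, let $\nu_x$ be the empirical law of the rescaled margins $w^\mu(x)/\kappa$. As $\kappa\to0$, the core distribution predicted in [1] becomes $\nu_{\rm core}=\cos^2(\pi u/2)\,du$ on $[-1,1]$.

**Theorem 3 (margins).** *Fix $\varepsilon\in(0,1/2)$. Let $\kappa\le\kappa_0(\varepsilon)$, $j=1$ and $\varepsilon\alpha_*\le\alpha\le(1-\varepsilon)\alpha_*$. W.h.p., for every $k\ge N$, the following has $\mathbf P_k$-probability at least $1-e^{-N}$: all but $\varepsilon k$ of the laws $\nu_{x_1},\dots,\nu_{x_k}$ are within 1-Wasserstein distance $\varepsilon$ of $\nu_{\rm core}$.*

## 3 The free energy of the chain

### 3.1 Two trial states

Both geometries of Sec. 2.3 occur in a typical instance. The next three statements are proved in App. A.

**Proposition 4.** *If $\alpha\le2\alpha_*$, then w.h.p. $\Lambda_1\ge e^{-8/L}\rho$.*

**Proposition 5.** *If $\alpha<\alpha_{\rm SAT}(\kappa/2)$, then w.h.p. $\Lambda_1\ge\kappa/(CL)$.*

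**Lemma 6.** *If $\Lambda_1\ge\kappa/(CL)$ and $j\le\kappa^3N$, then $\Lambda_j\ge\Lambda_1/(1+1/L)$.*

### 3.2 From arbitrary memory to an almost free walk

A *$\beta$-perturbed walk* $(X_t)$ on $\Sigma^N$ flips one spin at each time. Independently of the past, the spin is uniformly random with probability $1-\beta$. Otherwise it is chosen by an arbitrary, possibly random, rule that may depend on the past. The walk is *free* when $\beta=0$.

For a deterministic set $E$ of sequences $(x_0,\dots,x_k)$, let $W(E)$ be $\binom Nj^{-k}$ times the number of chains in $E$. The following is our main estimate. It is proved in App. B.

**Proposition 7.** *Let $\alpha\le2\alpha_*$, $\sigma=6\kappa L^{3/2}$ and $\beta=\sigma/(\rho+\sigma)$. Fix $T$ independent of $N$. For large $N$ and all $t=jk\le TN$,*
$$\mathbb E\,W(E)\le3^Ne^{12t/L}(\rho+\sigma)^t\,\sup\mathbb P\big((X_0,X_j,\dots,X_t)\in E\big),\tag{2}$$
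*where the supremum is over starting points and $\beta$-perturbed walks. Moreover, for $1\le\lambda\le\kappa^{-1/2}$ and $D\ge0$,*
$$\mathbb E\,W\big(\{d(x_0,x_k)\ge D\}\big)\le3^Ne^{12t/L}(\lambda\rho+\sigma)^t\lambda^{-D}.\tag{3}$$

**Proof of Theorem 1.** The lower bound follows from Propositions 4 and 5 and Lemma 6. For $\alpha>2\alpha_*$ we have $\rho<\kappa^2$, so Proposition 4 is not needed there.

For the upper bound with $\alpha\le2\alpha_*$, choose $k$ with $t=jk\in[LN,2LN]$. By (1), (2) and Markov's inequality, w.h.p.
$$\Lambda^t\le W_k\le4^Ne^{12t/L}(\rho+\sigma)^t.$$
Hence $\Lambda\le e^{14/L}(\rho+\sigma)$. Larger densities follow, since adding constraints can only decrease $\Lambda$. ∎

## 4 The geometry of typical chains

For a set $R$ of distances, let $B_{q,R}(x,y)=K^q(x,y)\mathbf 1\{d(x,y)\in R\}$. With $q=s'-s$,
$$\mathbf P_k\big(d(x_s,x_{s'})\in R\big)=\frac{\langle K^s1,B_{q,R}K^{k-s'}1\rangle}{W_k}\le\frac{2^N\Lambda^{jk}}{W_k}\cdot\frac{\|B_{q,R}\|}{\Lambda^{jq}}.\tag{4}$$

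### 4.1 The no-memory phase: proof of Theorem 2(a)

Choose $T\ge1$ so large that $c:=\varepsilon^2/(400T)\ge e^{-T}$. Choose $\eta\le\varepsilon/16$ so small that a ball of radius $2\eta N$ has at most $e^{cN}$ points. These constants depend only on $\varepsilon$.

Since $\rho\ge\kappa^{1-\varepsilon}$, we have $\beta\le\sigma/\rho\le1/L$. Theorem 1 then gives $\rho+\sigma\le e^{C/L}\Lambda$.

**Norms from probabilities.** Let $t=jq\le TN$. Let $p(t,R)$ be the supremum of $\mathbb P(d(X_0,X_t)\in R)$ over $\beta$-perturbed walks.

The matrix $B=B_{q,R}$ is symmetric and nonnegative, so $\|B\|^r\le\langle1,B^r1\rangle$. The right side is the weight of chains made of $r$ segments, each with displacement in $R$. A perturbed walk does this with probability at most $p(t,R)^r$. Apply (2) with $r=\lceil L\rceil$, and then Markov's inequality. W.h.p., simultaneously for any $O(N)$ prescribed pairs $(q,R)$,
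$$\|B_{q,R}\|\le4^{N/L}e^{12t/L}(\rho+\sigma)^t\,p(t,R)\le\tfrac13e^{cN}\Lambda^t\,p(t,R).\tag{5}$$

To bound $p$, replace each perturbed flip by an independent uniform one. This gives a free walk. The two endpoints are within distance $2\eta N$, except with probability at most $(eT\beta/\eta)^{\eta N}\le4^{-N}$.

**The top eigenvector is flat.** Take $q_0$ even with $t_0=jq_0\in[TN/2,TN]$. By Fourier expansion, the free walk is at any given point at time $t_0$ with probability at most
$$2^{-N}\sum_l\binom Nl|1-2l/N|^{t_0}\le2^{1-N}(1+e^{-T})^N\le2^{1-N}e^{cN}.$$
Hence $p(t_0,\{0\})\le3\cdot2^{-N}e^{2cN}$, and (5) gives
$$\max_xK^{q_0}(x,x)\le2^{-N}e^{3cN}\Lambda^{t_0}.\tag{6}$$
Since $q_0$ is even, $\psi(x)^2\Lambda^{t_0}\le K^{q_0}(x,x)$. Thus $\|\psi\|_\infty^2\le2^{-N}e^{3cN}$. By (1), the first factor in (4) is at most $e^{3cN}$ for every $k$. This also proves the claim on $W_k$.

**Short separations.** Let $R=\{d:|1-2d/N-m^q|>\varepsilon\}$ and suppose $t=jq\le TN$. The overlap of the free walk with its starting point has mean $(1-2/N)^t$, which is within $2T\kappa^3\le\varepsilon/4$ of $m^q$. The coupling above changes the overlap by at most $4\eta\le\varepsilon/4$.

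Changing one flip moves the overlap by at most $4/N$. The bounded differences inequality therefore gives
$$p(t,R)\le2e^{-\varepsilon^2N/32T}+4^{-N}\le3e^{-12cN}.$$
By (4) and (5), the probability in the theorem is at most $e^{-8cN}$.

**Long separations.** Suppose $jq>TN$, so that $m^q\le\varepsilon/2$. By (6),
$$K^q(x,y)=\langle K^{q_0/2}\delta_x,K^{q-q_0}K^{q_0/2}\delta_y\rangle\le2^{-N}e^{3cN}\Lambda^{jq}.$$
At most a fraction $2e^{-\varepsilon^2N/8}\le2e^{-50cN}$ of the points $y$ have $d(x,y)\in R$. Bounding $\|B_{q,R}\|$ by its largest row sum and using (4) completes the proof. ∎

### 4.2 The arrested phase: proof of Theorem 2(b)

Let $R=\{d>\varepsilon N/2\}$. The hypothesis on $q=s'-s$ reads $t=jq\le\varepsilon^2LN/(24\log L)$.

Dropping constraints increases the entries of $B_{q,R}$. We may therefore apply (3) at density $(1+\varepsilon)\alpha_*$, where $\rho=\kappa^{1+\varepsilon}$. Take $\lambda=\kappa^{-\varepsilon/2}$. W.h.p., for all such $q$,
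$$\|B_{q,R}\|\le\langle1,B_{q,R}1\rangle\le4^N(8\kappa L^{3/2})^te^{-\varepsilon^2LN/4}.$$
At the actual density, Theorem 1 gives $\Lambda\ge\kappa/(CL)$. By (1), the first factor in (4) is at most $2^N$. The probability is thus at most
$$8^NL^{3t}e^{-\varepsilon^2LN/4}\le8^Ne^{-\varepsilon^2LN/8}\le e^{-N}.\qquad∎$$

## 5 Conclusion

At small $\kappa$, the connected ensemble with unit multipliers has two regimes. Below $\alpha_*$, the global instability found in [1] has a vanishing effect on the weight per flip and on the overlaps. Above $\alpha_*$, the Ansatz underestimates the weight per flip by a power of $\kappa$, and typical chains barely move in the time it predicts for full decorrelation.

Several questions remain. Theorem 2(b) gives arrest over a window that diverges as $\kappa\to0$; we have not proved confinement for all times at fixed $\kappa$. The theorem concerns typical chains, so it does not exclude rarer extended paths above $\alpha_*$, and it makes no claim of algorithmic hardness. We have not identified $\alpha_*$ with the numerical transition of [2], which was computed at moderate $\kappa$. Finally, multipliers $y_l<1$ reduce the reward for exceptionally rich neighborhoods, and it would be interesting to know whether they delay the arrest.

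## Appendix A. Lower bounds

### A.1 The extended state: proof of Proposition 4

The trial function is the small-$\kappa$ form of the edge weight of [1]. Let $\kappa_1=(1-L^{-2})\kappa$ and
$$g(w)=\cos(\pi w/2\kappa_1)\mathbf 1\{|w|\le\kappa_1\},\qquad f(x)=\prod_\mu g(w^\mu(x)),\qquad D=\|f\|^2.$$
Let $P$ be the transition matrix of the free walk.

**First moment.** For standard Gaussians $Z,Z'$ with correlation $Q$, the Hermite expansion gives $\mathbb Eg(Z)g(Z')=\sum_lg_l^2Q^l$, with $\sum_llg_l^2=\mathbb Eg'^2$. Since $(1-2/N)^l\ge1-2l/N$,
$$\mathbb E\langle f,Pf\rangle\ge(1-2\mathcal E/N)^M\,\mathbb ED,\qquad\mathcal E=\frac{\mathbb Eg'^2}{\mathbb Eg^2}\le e^{\kappa^2/2}\frac{\pi^2}{4\kappa_1^2}.$$
The prefactor tends to $e^{-2\alpha\mathcal E}\ge\rho^{1+3/L^2}\ge e^{-6/L}\rho$. Put $\rho_0=e^{-7/L}\rho$ and $Y=\langle f,Pf\rangle-\rho_0D$. Then $Y\le D$, and $\mathbb EY\ge2a\,\mathbb ED$ for some $a>0$ independent of $N$.

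**Second moment.** The function $U=g^2$ is even and at most one, and $\mathbb EU\ge\kappa/3$. Its Hermite expansion gives
$$\mathbb EU(Z)U(Z')\le(1+3Q^2/\kappa)(\mathbb EU)^2.$$
Also $3\alpha/\kappa\le1/8$. The overlap $Q$ of two uniform configurations satisfies $\mathbb Ee^{NQ^2/4}\le\sqrt2$. Therefore
$$\mathbb E\sum_{x,y}f(x)^2f(y)^2\Big(1+\frac{(x\cdot y)^2}N\Big)\le\mathbb E\big[(1+NQ^2)e^{NQ^2/8}\big](\mathbb ED)^2\le12(\mathbb ED)^2.$$
By Cauchy–Schwarz, $Y\ge a\mathbb ED$ with probability at least $a^2/12$, and then $D\ge a\mathbb ED$ too. Apply Markov's inequality to the last display. With probability at least $a^2/24$, the unit vector $h=f/\sqrt D$ satisfies
$$\langle h,Ph\rangle\ge\rho_0,\qquad\sum_{x,y}h(x)^2h(y)^2(x\cdot y)^2\le288N/a^4.\tag{7}$$

**High probability.** By Gaussian concentration, w.h.p. $\xi$ is within Frobenius distance $\log N$ of a matrix $\xi'$ whose vector $h$ satisfies (7). The second part of (7) says that $\Gamma=\sum_xh(x)^2xx^{\mathsf T}$ has Frobenius norm $O(\sqrt N)$. Hence
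$$\sum_xh(x)^2\,\frac{|(\xi-\xi')x|^2}{N}\le\frac{\|\Gamma\|\log^2N}N\to0 .$$
On the support of $h$, the margins for $\xi'$ are at most $\kappa_1<\kappa$ in absolute value. So $h^2$ has mass $o(1)$ outside $S$, and
$$\Lambda_1\ge\langle h\mathbf 1_S,Ph\mathbf 1_S\rangle\ge\rho_0-o(1).\qquad∎$$

### A.2 The localized state: proof of Proposition 5

A Hamming ball of radius $r\le N/2$ has spectral radius of order $\sqrt{rN}$ (see [13]). We show that enough of such a ball consists of solutions, using a barrier potential of the type used by Bansal and Spencer [14].

W.h.p. there is $x^*$ with $\|w(x^*)\|_\infty\le\kappa/2$. Since $\alpha$ is small, w.h.p. every unit vector $e\in\mathbb R^M$ also satisfies
$$\sum_i|e\cdot\xi_i|\ge N/2,\qquad\sum_i(e\cdot\xi_i)^2\le2N,$$
and all entries of $\xi$ are at most $\log N$ in absolute value. The first bound follows from Gordon's estimate $\min_e\|\xi^{\mathsf T}e\|_1\ge N\sqrt{2/\pi}-\sqrt{NM}-o(N)$ [17]. The second is the usual bound on $\|\xi\|$ [16].

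Flipping spin $i$ of $x^*$ adds $v_i=-2x_i^*\xi_i/\sqrt N$ to the margins. The numbers $t_i=x_i^*\,e\cdot\xi_i$ have sum $\sqrt N\,e\cdot w(x^*)$, which is at most $N/10$ in absolute value. Their positive parts thus sum to at least $N/5$. By Cauchy–Schwarz, at least $N/200$ of them are at least $1/10$. So, for every unit $e$,
$$\#\{i:\ e\cdot v_i\le-1/(5\sqrt N)\}\ge N/200.\tag{8}$$

For $\|u\|_\infty<\kappa/2$, put
$$D_\mu=1-(2u_\mu/\kappa)^2,\qquad\Phi(u)=\sum_\mu D_\mu^{-p},\qquad p=\lceil10L\rceil.$$
Suppose $\Phi(u)\le2M$. Then $D_\mu\ge(2M)^{-1/p}$, so each $D_\mu$ changes by a factor $1+o(1)$ between $u$ and $u+v_i$. In particular $u+v_i$ stays in the domain.

The average of $v_{i\mu}^2$ over $i$ is at most $8/N$. By Taylor's formula and Markov's inequality, all but $N/400$ indices satisfy
$$\Phi(u+v_i)-\Phi(u)\le\nabla\Phi\cdot v_i+\frac{Cp^2}{\kappa^2N}\sum_\mu D_\mu^{-p-2}.\tag{9}$$
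The terms with $|u_\mu|\le\kappa/4$ contribute at most $4M$ to the sum. On the remaining set $J$ we have $D_\mu\le3/4$ and $|\partial_\mu\Phi|\ge(p/\kappa)D_\mu^{-p-1}$. Hence
$$\sum_JD_\mu^{-p-2}\le\Big(\sum_JD_\mu^{-2p-2}\Big)^{1/2}\Big(\sum_JD_\mu^{-2}\Big)^{1/2}\le\frac\kappa p|\nabla\Phi|\,\big(2M(3/4)^{p-2}\big)^{1/2}.$$
Since $(3/4)^{p/2}\le\kappa^{1.4}$, the set $J$ contributes at most $|\nabla\Phi|/(5\sqrt N)$ to (9). Now use (8) with $e$ along $\nabla\Phi$, or with any $e$ if the gradient vanishes. At least $N/400$ indices satisfy
$$\Phi(u+v_i)\le\Phi(u)+C_1L^2\kappa^{-2}M/N,$$
with $C_1$ absolute.

Start from $\Phi(0)=M$ and repeat this $r=\lfloor\kappa^2N/(C_1L^2)\rfloor$ times, never reusing an index. The potential stays at most $2M$, and each step offers at least $N/500$ choices. All these paths lie in $S$ and end on the sphere of radius $r$ around $x^*$. By Cauchy–Schwarz,
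$$\Lambda_1^{2r}\ge\sum_yK_1^r(x^*,y)^2\ge500^{-2r}\binom Nr^{-1}\ge500^{-2r}\Big(\frac r{eN}\Big)^r .$$
Thus $\Lambda_1\ge\kappa/(CL)$. ∎

### A.3 Longer steps: proof of Lemma 6

Let $z=1/\Lambda_1\ge1$ and $g=(1+1/L)z$. Let $H$ be the first time the free walk is at distance $j$ from its start. Before $H$, a step decreases the distance with probability at most $\kappa^3$. Our hypothesis gives $z(g^{-1}+\kappa^3g)\le1$. So $z^tg^{-d(X_0,X_t)}$, stopped at $H$, is a supermartingale, and $\mathbb Ez^H\le g^j$.

By symmetry, $X_H$ is uniform on its sphere and independent of $H$. Splitting paths at time $H$ gives the entrywise inequality
$$K_1^n\le\sum_{t\le n}\mathbb P(H=t)\,K_jK_1^{n-t}+R_n,\qquad R_n(x,y)=\mathbb P_x(H>n,X_n=y).$$
All row and column sums of $R_n$ equal $\mathbb P(H>n)$. Taking norms and multiplying by $z^n$,
$$1\le\Lambda_j^j\,\mathbb Ez^H+z^n\mathbb P(H>n).$$
The last term vanishes as $n\to\infty$, because $\mathbb Ez^H<\infty$. Hence $\Lambda_j\ge1/g$. ∎

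## Appendix B. Upper bound: proof of Proposition 7

### B.1 Classifying the flips

A starting point $x$ and a *word* in $\{1,\dots,N\}^t$ define a walk $X_0,\dots,X_t$, in which each letter names the spin to flip. Each step of a chain is realized by $j!$ words, and $j!\binom Nj\ge N^je^{-2\kappa^3j}$. Hence
$$W(E)\le e^{2\kappa^3t}N^{-t}\sum_x\sum_{\rm words}\mathbf 1\{(X_0,X_j,\dots,X_t)\in E\cap S^{k+1}\}.\tag{10}$$

Let $b=j\lceil\kappa^3N/j\rceil\in[\kappa^3N,2\kappa^3N]$. The configurations at multiples of $b$, and at time $t$, are the *checkpoints*. Cut the word into *windows* of length $n=b\lceil L^3/\kappa\rceil$, the last possibly shorter. Put
$$\tau=n/N\in[\kappa^2L^3,3\kappa^2L^3],\qquad\gamma=L^{-2}.$$

For each window, group the coordinates into *classes* according to their spins at all checkpoints up to and including the start of that window. A class is *crowded* if more than a fraction $\gamma$ of its coordinates occur in the window. The crowded classes together contain at most $L^2n$ coordinates.

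Each letter receives one of four labels:

- *closing*, if its coordinate occurred earlier in the window;
- *opening*, if it is the first of several occurrences in the window;
- *crowded*, if it occurs once in the window and its class is crowded;
- *fresh*, if it occurs once in the window and its class is not crowded.

Let $n_{\rm cl},n_{\rm op},n_{\rm cr},n_{\rm fr}$ be the totals over the word. A coordinate that occurs $l\ge2$ times in a window contributes $l-2$ to $n_{\rm cl}-n_{\rm op}$. Therefore
$$n_{\rm cl}\ge n_{\rm op},\qquad d(X_0,X_t)\le n_{\rm fr}+n_{\rm cr}+n_{\rm cl}-n_{\rm op}.\tag{11}$$

### B.2 The cost of fresh flips

**Lemma 8.** *For every starting point and word, the probability that all checkpoints lie in $S$ is at most $e^{\kappa N+11t/L}\rho^{\,n_{\rm fr}}$.*

*Proof.* Consider one row $\zeta$ of $\xi$ and one window, with checkpoints $z_0,\dots,z_r$ and set of fresh coordinates $G$. Let $\Pi$ be the orthogonal projection onto vectors that are constant on each class. The constraints at $z_0$ and at earlier checkpoints depend only on $\Pi\zeta$. Given $\Pi\zeta$, the margin at $z_a$ is a constant plus
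$$Y_a=(1-\Pi)\zeta\cdot(z_a-z_0)/\sqrt N.$$

Let $f$ be a linear combination of the vectors $z_a-z_0$. On a class that is not crowded, $f$ is supported on at most a fraction $\gamma$ of the coordinates. Cauchy–Schwarz on each such class gives
$$|(1-\Pi)f|^2\ge(1-\gamma)|f\mathbf 1_G|^2.$$
So the covariance of $(Y_a)$ dominates that of
$$V_a=\sqrt{(1-\gamma)/N}\ \ \zeta\cdot\big((z_a-z_0)\mathbf 1_G\big).$$
In law, $Y$ is then $V$ plus an independent vector.

Anderson's inequality [15] states that translating a symmetric convex set cannot increase its centered Gaussian measure. The conditional probability of satisfying the constraints in the window is thus at most $\mathbb P(\max_a|V_a|\le\kappa)$.

Fresh coordinates are flipped once, so $V$ has independent increments. Their variances are at most $8\kappa^3$ and sum to $4(1-\gamma)|G|/N$.

Put $\theta=\pi/(2\kappa(1+\gamma))$. The function $\cos\theta w$ is at least $\gamma/2$ on $[-\kappa,\kappa]$, and is nonnegative for $|w|\le(1+\gamma)\kappa$. For $|w|\le\kappa$ and $v\le8\kappa^3$,
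$$\begin{aligned}\mathbb E\big[\cos\theta(w+\sqrt vZ);\,|w+\sqrt vZ|\le\kappa\big]&\le e^{-\theta^2v/2}\cos\theta w+\mathbb P(\sqrt v|Z|>\gamma\kappa)\\&\le\Big(e^{-\theta^2v/2}+\frac{6v^2}{\gamma^5\kappa^4}\Big)\cos\theta w\\&\le e^{-(1-\gamma)\theta^2v/2}\cos\theta w.\end{aligned}$$
The second line uses $\mathbb EZ^4=3$. The third uses $v/\kappa^2\le8\kappa\ll\gamma^6$. Iterating from $V_0=0$,
$$\mathbb P\big(\max_a|V_a|\le\kappa\big)\le\frac2\gamma\exp\Big(-(1-4\gamma)\frac{\pi^2|G|}{2\kappa^2N}\Big).$$

Multiplying over windows and rows bounds the probability in the lemma by
$$(2L^2)^{M(t/n+1)}\rho^{(1-5\gamma)n_{\rm fr}}.$$
Since $\alpha\le2\alpha_*$, we have $(2L^2)^{M/n}\le e^{1/L}$, $(2L^2)^M\le e^{\kappa N}$ and $\rho^{-5\gamma}\le e^{10/L}$. ∎

### B.3 Summing over words

Fix $x$ and $1\le\lambda\le\kappa^{-1/2}$. The *pattern* of a word lists, for each window, the spin histories that index its crowded classes. There are at most $T\kappa^{-3}+2$ checkpoints, so the number of patterns is bounded independently of $N$.

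Fix a pattern. Given the preceding letters, a closing letter must lie in a known set of size at most $n$. A crowded letter must lie in a known set of size at most $L^2n$.

Generate a random labelled word as follows. At each time, choose a label independently, with probability proportional to its weight below. Then choose the letter uniformly from the allowed set, or arbitrarily if that set is empty or too large.

| Label | Weight | Size of allowed set |
|---|---|---|
| fresh | $\lambda\rho$ | $N$ |
| opening | $\sqrt\tau$ | $N$ |
| closing | $\sqrt\tau$ | at most $\tau N$ |
| crowded | $\sigma-2\sqrt\tau$ | at most $L^2\tau N$ |

The weights sum to $\lambda\rho+\sigma$, and the last one is at least $\sqrt\tau\ge\lambda L^2\tau$. Any word with the given pattern is therefore produced, with its true labels, with probability at least
$$\frac{(\lambda\rho)^{n_{\rm fr}}\,\lambda^{n_{\rm cr}}\,\tau^{-(n_{\rm cl}-n_{\rm op})/2}}{N^t(\lambda\rho+\sigma)^t}\ \ge\ \frac{\rho^{\,n_{\rm fr}}\,\lambda^{d(X_0,X_t)}}{N^t(\lambda\rho+\sigma)^t}.\tag{12}$$
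Here we used (11) and $\lambda\le\tau^{-1/2}$.

Take expectations in (10), and apply Lemma 8 and then (12). The sums over starting points and patterns, together with $e^{\kappa N}$, contribute at most $3^N$. The probabilities in (12) sum to at most one, which proves (3). For $\lambda=1$, the random word defines a $\beta$-perturbed walk, which proves (2). ∎

## Appendix C. The core margins: proof of Theorem 3

The Fisher information of a law $\nu$ is
$$I(\nu)=\sup_\varphi I_\varphi(\nu),\qquad I_\varphi(\nu)=2\nu(\varphi')-\nu(\varphi^2),$$
where $\varphi$ ranges over smooth compactly supported functions on $\mathbb R$. If $I(\nu)$ is finite, then $\nu$ has an absolutely continuous density $p$ on $\mathbb R$, and $I(\nu)=\int p'^2/p$ [18]. Wirtinger's inequality for $\sqrt p$ shows that every law on $[-1,1]$ other than $\nu_{\rm core}$ has $I(\nu)>\pi^2$.

Call $x\in S$ *bad* if $\nu_x$ is farther than $\varepsilon$ from $\nu_{\rm core}$. By compactness, there are $\delta>0$ and finitely many $\varphi$, depending only on $\varepsilon$, such that every bad $x$ has $I_\varphi(\nu_x)>(1+3\delta)\pi^2$ for one of them. For each such $\varphi$, let
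$$X_\varphi=\{x\in S:\ I_\varphi(\nu_x)\ge(1+2\delta)\pi^2\},$$
and let $K_\varphi$ be the restriction of $K$ to $X_\varphi$. W.h.p. one flip changes all margins by $o(1)$, so every edge with a bad endpoint lies inside some $X_\varphi$.

We bound $\|K_\varphi\|$ by splitting off a sparse set of edges, in the spirit of [10]. Let $\Psi'=\varphi$ and
$$F(x)=\exp\Big(-\frac12\sum_\mu\Psi(w^\mu(x)/\kappa)\Big).$$
If $x^i$ is $x$ with spin $i$ flipped, Taylor's formula gives
$$\log\frac{F(x^i)}{F(x)}\le s\,|e\cdot\xi_i|-\frac\alpha{\kappa^2}\nu_x(\varphi')+|r_i|+o(1).$$
Here $e$ is a unit vector depending on $x$, and
$$s^2=\frac{\alpha}{\kappa^2}\nu_x(\varphi^2)=O_\varepsilon(L),\qquad r_i=\frac1{\kappa^2N}\sum_\mu\varphi'(w^\mu/\kappa)(\xi_{\mu i}^2-1).$$

Two estimates hold w.h.p., uniformly in $x$.

First, the matrix $H=(\xi_{\mu i}^2-1)$ has $\mathbb E\,{\rm tr}(HH^{\mathsf T})^2=O(N^3)$, so $\|H\|=o(N)$. Hence $\sum_ir_i^2=o(N)$, and $|r_i|>1$ for at most $M$ indices.

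Second, an $M\times l$ Gaussian matrix has norm above $\sqrt M+\sqrt l+u$ with probability at most $e^{-u^2/2}$ [16]. Take a union bound over sets of $l\ge M$ columns, with $u=\sqrt l+\sqrt{2l\log(eN/l)}$. It shows that the $l$-th largest value of $|e\cdot\xi_i|$ is at most $3+\sqrt{2\log(eN/l)}$.

Call $i$ *exceptional at $x$* if $|r_i|>1$, or if $|e\cdot\xi_i|$ is among the $M$ largest. For $x\in X_\varphi$, comparison with an integral gives
$$\frac1N\sum_{i\text{ not exceptional}}\frac{F(x^i)}{F(x)}\le\exp\Big(\frac{s^2}2-\frac\alpha{\kappa^2}\nu_x(\varphi')+C(1+s)\Big)\le\rho^{1+2\delta}e^{O_\varepsilon(\sqrt L)}\le\rho^{1+\delta}.$$
The last step uses $\rho\le\kappa^\varepsilon$.

By the Schur test with weight $F$, the edges that are exceptional at neither end contribute at most $\rho^{1+\delta}$ to $\|K_\varphi\|$. The other edges are dominated by $A+A^{\mathsf T}$, where $A$ has row sums at most $2\alpha$ and column sums at most one. Thus
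$$\|K_\varphi\|\le\rho^{1+\delta}+2\sqrt{2\alpha}.$$

We have $\kappa^{1-\varepsilon}\le\rho\le\kappa^\varepsilon$ and $\Lambda\ge\rho/2$. So $K'=\sum_\varphi K_\varphi$ satisfies $\|K'\|\le\kappa^c\Lambda$ for some $c=c(\varepsilon)>0$. Let $n_{\rm bad}$ count the bad configurations among $x_1,\dots,x_k$. By (1), its exponential moment under $\mathbf P_k$ satisfies
$$\mathbf E_k\,\kappa^{-c\,n_{\rm bad}}\le\frac{\langle1,(K+\kappa^{-c}K')^k1\rangle}{W_k}\le2^{N+k}.$$
For $k\ge N$, this gives $\mathbf P_k(n_{\rm bad}\ge\varepsilon k)\le(4\kappa^{c\varepsilon})^k\le e^{-N}$. ∎
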